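# The Price of Missing Predictors in Generalized Co-sparse Factor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the statistical cost of missing predictors in sparse multivariate regression with mixed outcomes. The outcomes are conditionally independent Gaussian (with known variance), Bernoulli or Poisson variables with canonical links. The $p$ predictors are bounded, sub-Gaussian and well conditioned, and their law is otherwise unknown. Each predictor entry is observed independently with known probability $\pi$. For a fixed number of outcomes, the minimax squared error for the worst outcome is
$$\exp\Big\{\frac{\lambda^2+o(1)}{8\pi}\Big\}\,\frac{s\log p}{n}\qquad(\pi\to0),$$
provided that $p\ge s^2$ and that the sparsity $s$ and the ratio $n/(s^2\log p)$ exceed thresholds depending on $\pi$. Here $\lambda$ is a last successive minimum of the coefficient vectors, which are combined with real, $\{0,\pm1\}$ or integer weights according to outcome type. Joint modeling can therefore reduce the error by an exponential factor. A binary or count outcome analyzed alone has $\lambda$ equal to the norm of its coefficient vector. If continuous outcomes that span the latent factors are analyzed with it, the exponential factor is replaced by one of exact order $\pi^{-2}$. The upper bounds are attained by a polynomial-time procedure that uses no imputation and satisfies a finite-sample oracle inequality for every $\pi$.

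## 1 Introduction

Health surveys and cohort studies record many outcomes on each subject, and these outcomes are usually a mixture of measurements, indicators and counts. Generalized co-sparse factor regression (GOFAR; Mishra et al., 2020) links them to a large set of predictors through a few sparse latent factors. Missing outcomes are easily accommodated, since their terms can be dropped from the likelihood. Missing predictors are harder, because they enter a nonlinear function and must be integrated out against an unknown high-dimensional law. Mishra et al. (2020) filled in sample means in their study of aging, and named missing predictors as a pressing open problem. We ask how much accuracy must be lost, and how much of the loss can be recovered by modeling the outcomes together.

For one continuous outcome, the theory is well developed. Rosenbaum and Tsybakov (2010), Loh and Wainwright (2012) and Datta and Zou (2017) proposed sparse estimators that need no imputation model. When each entry is observed with probability $\pi$ and the predictor covariance is unknown, Wang et al. (2019) obtained squared error $s\log p/(n\pi^2)$. They also showed that the factor $\pi^{-2}$ is necessary for a single coordinate. See Risebrow and Berrett (2026) for further minimax results in the linear model.

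Less is known for discrete outcomes. Verchand and Montanari (2024) analyzed imputation in logistic regression with independent predictors. The closest works to ours are Goel et al. (2019) and Ray Choudhury et al. (2026). The former learned the conditional logistic regressions of an Ising model from incomplete data, using an unbiased estimate of the exponential loss of Vuffray et al. (2016). Their sample size for accuracy $\varepsilon$ is proportional to $\varepsilon^{-4}\exp\{O(\|c\|_1/\pi)\}$, where $c$ is the coefficient vector. The latter studied assumption-lean logistic regression with missing covariates. Thus it is not new that a single logistic regression can be fitted without a predictor model. To our knowledge, however, neither the sharp dependence on $\pi$ nor the effect of additional outcomes has been determined. With complete predictors, the known gains from joint modeling come from a reduction in the number of parameters (Bunea et al., 2012; Luo et al., 2018; Uematsu et al., 2019).

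We show that the cost of missing predictors is governed by the geometry of numbers. Let $C$ be the coefficient matrix, and call the difference $h$ of two possible outcome vectors a *contrast*. The vector $Ch$ can be estimated with a variance inflation of about $\exp\{\|Ch\|^2/(8\pi)\}$. Hence $C$ can be recovered from any basis of contrasts, at a cost set by the longest $Ch$. Our main theorem states that the best basis gives the exact minimax exponent, including the constant $1/8$. A low-rank $C$ can have short contrasts even when all of its columns are long, and the benefit of joint modeling is then exponential.

Section 2 describes the model. Section 3 develops a divide-and-conquer procedure whose subproblems are indexed by contrasts. Section 4 states the upper and lower bounds, and Section 5 evaluates the exponent for several combinations of outcomes. Section 6 discusses limitations. The proofs are in the Supplementary Material at the end of the paper.

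## 2 Generalized Co-Sparse Factor Regression with Missing Predictors

Let $x\in\mathbb R^p$ be the predictors and $y\in\mathbb R^q$ the outcomes of one subject. Given $x$, the outcomes are independent, with joint density
$$f(y;\theta)=f_0(y)\exp\{y^{\rm T}\theta-b(\theta)\},\qquad b(\theta)=\sum_{k=1}^q b_k(\theta_k),\qquad \theta=C^{\rm T}x. \tag{1}$$
The outcomes are divided into a Gaussian set $\mathcal G$, a Bernoulli set $\mathcal B$ and a Poisson set $\mathcal P$. On these sets $b_k(t)$ equals $t^2/2$, $\log(1+e^t)$ and $e^t$, respectively. Gaussian variances are known and scaled to one. Densities are taken with respect to Lebesgue measure on $\mathbb R$ or counting measure on $\mathbb Z$ in each coordinate, and $f_0$ vanishes outside the support.

In GOFAR, $C=[c_1,\ldots,c_q]=UDV^{\rm T}$ has low rank and sparse singular vectors. Our procedure requires only that the columns of $C$ be sparse. It benefits from low rank without being given the rank.

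Let $m_1,\ldots,m_p$ be independent Bernoulli$(\pi)$ variables, independent of $(x,y)$, where $\pi\in(0,1]$ is known. We observe $n$ independent copies of $(m,\,m\circ x,\,y)$, where $\circ$ is the entrywise product.

Write $e_k$ for the $k$th coordinate vector and $\|\cdot\|$ for the Euclidean or spectral norm. The set of contrasts is
$$\mathcal H=\mathbb R^{\mathcal G}\times\{-1,0,1\}^{\mathcal B}\times\mathbb Z^{\mathcal P}.$$
For a positive semidefinite $q\times q$ matrix $\Gamma$, define
$$\lambda(\Gamma)=\inf\Big\{\max_{i\le q}\,(h_i^{\rm T}\Gamma h_i)^{1/2}:\ h_1,\ldots,h_q\in\mathcal H\ \text{linearly independent}\Big\}. \tag{2}$$
We apply this to $\Gamma=C^{\rm T}C$, for which $h^{\rm T}\Gamma h=\|Ch\|^2$. If all outcomes are counts and the columns of $C$ are linearly independent, then $\lambda$ is Minkowski's last successive minimum of the lattice $C\mathbb Z^q$.

## 3 Divide-and-Conquer Estimation Procedure

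### 3.1 Division into contrasts

For $h\in\mathcal H$, put
$$A_h(y)=\{f_0(y-h)/f_0(y)\}^{1/2}.$$
This statistic is a product over the outcomes with $h_k\ne0$. For one Bernoulli outcome, $A_1=y$ and $A_{-1}=1-y$. For one Poisson outcome, $A_1=y^{1/2}$ and $A_{-1}=(y+1)^{-1/2}$. For one Gaussian outcome, $A_h=\exp(hy/2-h^2/4)$.

On the support of $y$ we have $A_h^2=\exp(h^{\rm T}\theta)f(y-h;\theta)/f(y;\theta)$. Translation invariance of the dominating measure therefore gives
$$\mathbb E_\theta A_{\pm h}=\exp(\pm h^{\rm T}\theta/2)\,\rho_h(\theta),\qquad \mathbb E_\theta A_{\pm h}^2\le\exp(\pm h^{\rm T}\theta), \tag{3}$$
where $\rho_h(\theta)=\int\{f(y;\theta)f(y-h;\theta)\}^{1/2}\in(0,1]$. Consequently,
$$A_h\exp(-a^{\rm T}x/2)-A_{-h}\exp(a^{\rm T}x/2)$$
has conditional mean zero at $a=Ch$. This equation involves no other part of $C$. Such square-root ratios appear in minimum probability flow (Sohl-Dickstein et al., 2011). Related exponential equations were used for logistic regression with measurement error by Huang and Wang (2001).

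### 3.2 Correction for missing predictors

We use corrected scores (Stefanski, 1989; Nakamura, 1990). For a function $F$ of $x$, let $\Delta_jF(x)$ be $F(x)$ minus the value of $F$ when $x_j$ is replaced by zero. Define
$$\mathcal UF=\prod_{j=1}^p\Big\{1+\Big(\frac{m_j}{\pi}-1\Big)\Delta_j\Big\}F(x). \tag{4}$$
When $m_j=0$, the $j$th operator sets $x_j$ to zero. So $\mathcal UF$ is observable, and $\mathbb E(\mathcal UF\mid x)=F(x)$. For exponential $F$, (4) is the product estimator of Goel et al. (2019):
$$\mathcal U\big[x_j e^{z a^{\rm T}x}\big]=\frac{m_jx_j}{\pi}\,e^{za_jx_j}\prod_{i\ne j}\Big\{1+\frac{m_i}{\pi}\big(e^{za_ix_i}-1\big)\Big\}. \tag{5}$$

To reach the optimal exponent we insert a Gaussian weight. For an integer *level* $\ell\ge1$, let
$$\varphi_\pm(t)=\exp\Big\{\pm\frac t2-\frac{t^2}{2(\ell+1)^2}\Big\}.$$
The score $\psi(a)\in\mathbb R^p$ for the pair $(h,\ell)$ has coordinates
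$$\psi_j(a)=A_h(y)\,\mathcal U\big[x_j\varphi_-(a^{\rm T}x)\big]-A_{-h}(y)\,\mathcal U\big[x_j\varphi_+(a^{\rm T}x)\big]. \tag{6}$$
It will be used on the ball $\|a\|\le\ell\sqrt\pi$.

Each corrected term in (6) is the average of (5) over $z=\pm1/2+\mathrm i\zeta/(\ell+1)$, with $\zeta\sim N(0,1)$. Expression (5) is entire in $\zeta$, and its modulus is at most $(3e^{\|a\|}/\pi)^{\|a\|_0+1}$ when $|\operatorname{Im}\zeta|\le1$. The trapezoidal rule converges geometrically for such integrals (Trefethen and Weideman, 2014). It evaluates them to accuracy $\varepsilon$ with a number of nodes polynomial in the logarithm of this bound and in $\log(1/\varepsilon)$. Our analysis allows a numerical error of $1/n$ in (6).

### 3.3 Estimation and recombination

Let $s$ and $R$ bound the sparsity and the norm of each column of $C$, and fix an integer $J\ge1$. Let $\mathcal H_J$ consist of the nonzero contrasts with $\|h\|_0\le J$ and $\|h\|_1\le J$ whose Gaussian coordinates lie in $\sqrt\pi\,\mathbb Z$. Then $|\mathcal H_J|\le(3Jq/\pi)^J$.

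We do not know which contrasts are short. We therefore estimate every $Ch$, attach a confidence radius to each estimate, and combine the estimates by linear programming. Each subproblem is solved by iterative hard thresholding (Jain et al., 2014) with robust gradient estimates, as in Liu et al. (2019).

Let $\gamma$ and $K_1$ be the constants of Lemma 4.1 below. For a failure probability $\delta\in(0,1)$, set
$$\kappa=1-\gamma^{-4},\qquad s'=(1+\gamma^4)Js,\qquad \bar\ell=\lfloor JR/\sqrt\pi\rfloor+1,$$
$$\sigma_\ell^2=\pi^{-1}\exp(\ell^2/8+K_1\ell),\qquad M=\lceil8\log(2p\bar\ell\,|\mathcal H_J|/\delta)\rceil .$$
Split the sample into batches $t=1,\ldots,T$. Batch $t$ consists of $M(T+1-t)$ blocks of $\lceil\kappa^{-t}\rceil$ subjects, and $T$ is as large as the sample permits. Let $\widehat\psi_t(a)$ be the coordinatewise median of the block means of $\psi(a)$ in batch $t$. Let $\mathcal T_j$ keep the $j$ entries of a vector that are largest in absolute value.

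**Algorithm 1. Estimation by contrasts.**

1. For each $h\in\mathcal H_J$ and $\ell\le\bar\ell$, start from $a_1=0$. For $t<T$, let $a_{t+1}$ be the projection of $\mathcal T_{s'}\{a_t+\widehat\psi_t(a_t)/\gamma\}$ onto the ball $\|a\|\le\ell\sqrt\pi$.
2. Attach to $a_T$ the radius
$$\widehat r=\gamma\big\{\|\mathcal T_{2s'}\widehat\psi_T(a_T)\|+3\sqrt{2s'}\,\sigma_\ell\,\kappa^{T/2}\big\}.$$
For each $h$, keep the level with the smallest radius, and call the result $(\widehat a_h,\widehat r_h)$.
3. For each $k$, minimize $\sum_h|\alpha_h|\widehat r_h$ subject to $\sum_h\alpha_hh=e_k$. Return $\widehat c_k=\sum_h\alpha_h\widehat a_h$.

The linear program is feasible because $\mathcal H_J$ contains $e_k$ or $\sqrt\pi e_k$. For fixed $J$, $R$ and $\gamma$, the running time is polynomial in $n$, $p$, $q$ and $1/\pi$.

## 4 Theoretical Properties

Throughout, we assume the sampling model of Section 2 and the following conditions.

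**A1.** For some $K_0\ge2$, the predictors satisfy $x\in[-1,1]^p$, $\mathbb E\,xx^{\rm T}\succeq K_0^{-1}I$, and $\mathbb E\exp(u^{\rm T}x)\le K_0\exp(K_0\|u\|^2)$ for all $u$.

**A2.** Every column of $C$ satisfies $\|c_k\|_0\le s$ and $\|c_k\|\le R$.

Condition A1 permits dependent predictors and an intercept. No uniform bound on the natural parameters is imposed. Unless stated otherwise, $K$ denotes a constant that depends only on $(K_0,R,J)$ and may change between occurrences.

**Lemma 4.1.** *Assume A1 and A2. There are an integer $\gamma\ge2$ and a constant $K_1>0$, depending only on $(K_0,R,J)$, with the following property. For all $h\in\mathcal H_J$, $\ell\le\bar\ell$ and $\|a\|\le\ell\sqrt\pi$:*

1. *$\mathbb E\psi(a)=\Sigma\,(Ch-a)$ for a symmetric matrix $\Sigma=\Sigma(h,\ell,a)$ with eigenvalues in $[\gamma^{-1},\gamma]$;*
2. *$\mathbb E\psi_j(a)^2\le\sigma_\ell^2$ for every $j$.*

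Our first theorem holds for every $\pi$ and allows $q$ to grow.

**Theorem 4.2 (oracle inequality).** *Assume A1 and A2, and let $L=\log\{2pq/(\pi\delta)\}$. If $n\ge KL$, then with probability at least $1-\delta$, Algorithm 1 satisfies, for all $k$,*
$$\|\widehat c_k-c_k\|\le K\sqrt{\frac{sL}{n\pi}}\ \min_{\alpha:\ \sum_h\alpha_hh=e_k}\ \sum_{h\in\mathcal H_J}|\alpha_h|\exp\Big(\frac{\|Ch\|^2}{16\pi}+K\frac{\|Ch\|}{\sqrt\pi}\Big).$$

At any fixed $\pi$, the squared error thus has the complete-data order $s\log(pq)/n$, even if no subject is fully observed. The theorem extends to outcomes that are missing independently of each other and of everything else, each being observed with probability at least $\varpi$. One multiplies (6) by the indicator that the outcomes in the support of $h$ are observed. This multiplies $\Sigma$ by a number in $[\varpi^J,1]$, so the constants then also depend on $\varpi$.

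In two natural situations the exponential factor disappears.

**Corollary 4.3.** *In the setting of Theorem 4.2, let $J\ge2$ and $B\ge1$. Suppose that outcome $k$ is Gaussian or satisfies one of the following conditions.*

1. *There is a vector $\beta$ supported on $\mathcal G$ with $\max(\|\beta\|_0,\|\beta\|_1)\le J-1$ and $\|c_k-C\beta\|\le B\sqrt\pi$.*
2. *There are distinct discrete outcomes $k=k_1,\ldots,k_N$, with $N\le B/\sqrt\pi$, such that $\|c_{k_i}-c_{k_{i+1}}\|\le B\sqrt\pi$ for $i<N$ and $\|c_{k_N}\|\le B\sqrt\pi$.*

*Then, on the event of Theorem 4.2, $\|\widehat c_k-c_k\|^2\le K'sL/(n\pi^2)$, where $K'$ depends only on $(K_0,R,J,B)$.*

We now turn to optimality. Fix $q$, the outcome types, $K_0$, and a nonzero positive semidefinite matrix $\Gamma$. Let $\mathcal F(\Gamma)$ be the set of pairs (law of $x$, $C$) such that A1 holds, each column of $C$ is $s$-sparse, and $\|C^{\rm T}C-\Gamma\|\le\pi$. Define the minimax squared error
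$$\mathcal R=\inf\Big\{\varepsilon:\ \text{some estimator has }\inf_{\mathcal F(\Gamma)}\mathbb P\big(\max_k\|\widehat c_k-c_k\|^2\le\varepsilon\big)\ge\tfrac34\Big\}.$$
The estimator may know $\Gamma$ and may use unlimited computation.

The lower bound is expressed through a low-dimensional experiment. Write $\Gamma=W^{\rm T}W$ with $W\in\mathbb R^{r\times q}$, and let $\pi<1$. Take independent vectors $o\sim N(0,\pi I_r)$ and $u\sim N(0,(1-\pi)I_r)$. They represent the observed and missing parts of the latent factors $z=o+u$. Given $(o,u)$, draw $y$ from $f(\cdot\,;W^{\rm T}z)$, and put
$$w=Wy+\frac{o}{1-\pi},\qquad I_\pi(\omega)=\mathbb E\operatorname{Var}(\omega^{\rm T}y\mid w). \tag{7}$$
The statistic $w$ is a multivariate analogue of the sufficient statistic used by Stefanski and Carroll (1987) for Gaussian measurement error.

**Theorem 4.4 (lower bound).** *Let $0<\pi<1$, $\|\omega\|_\infty=1$ and $I>I_\pi(\omega)$. There are $s_0$ and $n_0$, depending on $(\pi,W,\omega,I)$, such that if*
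$$s\ge s_0,\qquad p\ge s^2,\qquad n\ge n_0\,s^2\log p, \tag{8}$$
*then*
$$\mathcal R\ge\frac{s\log p}{1000\,n\pi I}.$$
*The bound already holds over the matrices in $\mathcal F(\Gamma)$ of rank at most $\operatorname{rank}(\Gamma)+1$.*

The two bounds have the same exponent. This is our main result.

**Theorem 4.5 (the price of missing predictors).** *Fix $q$, the outcome types, $K_0\ge2$, $\Gamma\ne0$ and $\epsilon>0$. For every sufficiently small $\pi$, there are $s_0$ and $n_0$ such that (8) implies the following.*

1. *The minimax error satisfies*
$$\exp\Big\{\frac{\lambda(\Gamma)^2-\epsilon}{8\pi}\Big\}\le\frac{n\mathcal R}{s\log p}\le\exp\Big\{\frac{\lambda(\Gamma)^2+\epsilon}{8\pi}\Big\}.$$
2. *We always have $n\mathcal R/(s\log p)\ge\underline K\pi^{-2}$. If $\operatorname{rank}(\Gamma_{\mathcal{GG}})=\operatorname{rank}(\Gamma)$, then also $n\mathcal R/(s\log p)\le\overline K\pi^{-2}$.*

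*The positive constants $\underline K$ and $\overline K$ do not depend on $(\pi,s,p,n)$. Algorithm 1 attains the upper bounds, with a value of $J$ that does not depend on $(\pi,s,p,n)$.*

Suppose that only the outcomes in a subset $\mathcal K$ are used to estimate their own columns, and that $\Gamma_{\mathcal{KK}}\ne0$. Then part 1 holds over the same class $\mathcal F(\Gamma)$ with exponent $\lambda(\Gamma_{\mathcal{KK}})$, as shown in Section S5. This permits a direct comparison of joint and separate analyses.

## 5 Examples

**One discrete outcome.** For a single Bernoulli or Poisson outcome, $\lambda=\|c\|$. The minimax inflation is $\exp\{(\|c\|^2+o(1))/(8\pi)\}$, compared with $\pi^{-2}$ for a Gaussian outcome.

**Adding continuous outcomes.** Let $k$ be the only discrete outcome. Every basis in (2) contains a contrast with $|h_k|\ge1$, while purely Gaussian contrasts can be made arbitrarily short. Hence
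$$\lambda=\operatorname{dist}\big(c_k,\ \operatorname{span}\{c_i:i\in\mathcal G\}\big).$$
With any number of discrete outcomes, the inflation has order $\pi^{-2}$ once the Gaussian outcomes span the latent factors. In contrast, the Bernoulli outcomes on their own always have $\lambda>0$ unless their coefficients all vanish, because they admit only finitely many contrasts. Mishra et al. (2020) found by simulation that fitting each outcome type separately loses accuracy. With missing predictors, the loss can be exponential for every method that separates the types.

**Two binary outcomes.** Let $c_2=\tau c_1$ with $0\le\tau\le1$. Up to sign there are four nonzero contrasts, any two of which are linearly independent. Their lengths are $\|c_1\|$ times $1$, $\tau$, $1-\tau$ and $1+\tau$. Thus
$$\lambda=\max(\tau,1-\tau)\,\|c_1\|.$$
A second outcome with the same loading leaves the exponent unchanged. One with half the loading divides it by four.

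**Many binary outcomes.** Let $c_k=(k/q)c$ with $\|c\|=1$ and $q=\lceil\pi^{-1/2}\rceil$. Corollary 4.3 gives squared error $O\{sL/(n\pi^2)\}$ for every outcome. Binary outcomes with graded loadings thus achieve the rate of the linear model.

**Counts and low rank.** Suppose there are no Bernoulli outcomes, and take $W$ of full row rank $r$. Then $\lambda=0$ exactly when the range of $\Gamma$ contains no nonzero vector that vanishes on $\mathcal G$ and is integer on $\mathcal P$.

To see this, first let $W^{\rm T}a$ be such a vector. Then $a^{\rm T}Wh$ is an integer for every contrast, and it is nonzero for some member of each basis. So $\lambda\ge1/\|a\|$. If there is no such vector, Kronecker's theorem shows that the group $W\mathcal H$ is dense in $\mathbb R^r$. We can then move from $0$ to $We_k$ in arbitrarily short steps within this group. This writes $e_k$ as a sum of arbitrarily short contrasts, so $\lambda=0$.

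In particular, $\lambda=0$ for almost every $W$ as soon as $r<q$. For two counts with $c_1=ic$ and $c_2=jc$, where $i$ and $j$ are coprime integers, $\lambda=\|c\|$. If the ratio of the two loadings is irrational, $\lambda=0$.

## 6 Discussion

We have identified the minimax exponent for mixed-outcome regression with missing predictors. It depends on the coefficient vectors only through the shortest basis of contrasts that the outcome types allow. Shared latent factors can therefore remove an exponential loss of information, in addition to reducing the number of parameters.

The results have several limits. Theorem 4.5 concerns small $\pi$ and large samples, and the proof gives no explicit values of $s_0$ and $n_0$. When $\lambda>0$, exponentially large samples are unavoidable in that statement, since the zero estimator has bounded error. When $\lambda=0$ and the Gaussian outcomes do not span the factors, the theorem shows that the inflation is subexponential but does not give its order. Our loss concerns the columns of $C$, so we make no optimality claim for the Frobenius loss with growing $q$ or for individual singular vectors. Unknown dispersions, noncanonical links and dependent or informative missingness are not covered.

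## Supplementary Material

### S1 Proof of Lemma 4.1

Put $v=(\ell+1)^2$. Both $\|a\|$ and $\|Ch\|$ are at most $JR+1$.

**Mean.** Given $x$, the variables $y$ and $m$ are independent. By (3) and the unbiasedness of (4),
$$\mathbb E\{\psi(a)\mid x\}=2x\,\rho_h(C^{\rm T}x)\,e^{-(a^{\rm T}x)^2/(2v)}\sinh d,\qquad d=x^{\rm T}(Ch-a)/2 .$$
So $\mathbb E\psi(a)=\Sigma(Ch-a)$ with
$$\Sigma=\mathbb E\Big[xx^{\rm T}\rho_h(C^{\rm T}x)\,e^{-(a^{\rm T}x)^2/(2v)}\,\frac{\sinh d}{d}\Big].$$
The scalar weight is at most $e^{|d|}$. The Cauchy–Schwarz inequality and A1 give $\|\Sigma\|\le K$.

For the lower bound, let $\mathcal A$ be the event that $|a^{\rm T}x|\le B$ and that $|c_k^{\rm T}x|\le B$ whenever $h_k\ne0$. By A1, $\mathbb P(\mathcal A^c)\le K/B^2$. For $B$ large enough in terms of $(K_0,R,J)$, every unit vector $u$ satisfies
$$\mathbb E\{(u^{\rm T}x)^2 1_{\mathcal A}\}\ge K_0^{-1}-\{\mathbb E(u^{\rm T}x)^4\,\mathbb P(\mathcal A^c)\}^{1/2}\ge(2K_0)^{-1}.$$
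The affinity $\rho_h$ is a product of at most $J$ nontrivial factors. A Gaussian factor equals $e^{-h_k^2/8}$. A discrete factor is at least $\{\mathbb P_\theta(y_k=0)\mathbb P_\theta(y_k=|h_k|)\}^{1/2}$. All of these are bounded below on $\mathcal A$. Since $v\ge1$ and $(\sinh d)/d\ge1$, the whole weight is bounded below on $\mathcal A$. This proves part 1.

**Second moment.** The variables $m_i/\pi-1$ are independent and centered, with variance $\varrho=(1-\pi)/\pi$. Expanding (4) gives
$$\mathbb E\{(\mathcal UF)^2\mid x\}=\sum_{S}\varrho^{|S|}\{\Delta_SF(x)\}^2,\qquad \Delta_S=\prod_{i\in S}\Delta_i .$$
Take $F(x)=x_j\varphi(a^{\rm T}x)$ with $\varphi=\varphi_\pm$. For $j\notin S$, we have $\Delta_{S\cup\{j\}}F=\Delta_SF=x_j\Delta_S\varphi(a^{\rm T}x)$. Since $1+\varrho=1/\pi$,
$$\mathbb E\{(\mathcal UF)^2\mid x\}\le\pi^{-1}\sum_S\pi^{-|S|}\{\Delta_S\varphi(a^{\rm T}x)\}^2. \tag{9}$$
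If $|S|=k$, then
$$\Delta_S\varphi(a^{\rm T}x)=\prod_{i\in S}(a_ix_i)\int_{[0,1]^S}\varphi^{(k)}\Big(a^{\rm T}x-\sum_{i\in S}t_ia_ix_i\Big)dt, \tag{10}$$
and the argument of $\varphi^{(k)}$ is within $\sqrt k\|a\|$ of $a^{\rm T}x$.

Write $\varphi_\pm(t)=e^{v/8}e^{-\xi^2/2}$ with $\xi=(t\mp v/2)/\sqrt v$. Then $|\varphi^{(k)}(t)|=v^{-k/2}|\mathrm{He}_k(\xi)|\varphi(t)$, where $\mathrm{He}_k$ is the probabilists' Hermite polynomial. Cramér's inequality (Abramowitz and Stegun, 1964, 22.14.17) gives $\mathrm{He}_k(\xi)^2\le2\,k!\,e^{\xi^2/2}$. Therefore
$$\varphi^{(k)}(t)^2\le2\,k!\,v^{-k}e^{v/8}\varphi(t)\le2\,k!\,v^{-k}e^{v/8+|t|/2}. \tag{11}$$
Also, $\sum_{|S|=k}\prod_{i\in S}a_i^2\le\|a\|^{2k}/k!\le(\ell^2\pi)^k/k!$. Combining this with (9)–(11) yields
$$\mathbb E\{(\mathcal UF)^2\mid x\}\le\frac2\pi\,e^{v/8+|a^{\rm T}x|/2}\sum_{k\ge0}\Big(\frac{\ell}{\ell+1}\Big)^{2k}e^{\sqrt k\|a\|/2}.$$
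We have
$$\Big(\frac{\ell}{\ell+1}\Big)^{2k}\le e^{-2k/(\ell+1)},\qquad \frac{\sqrt k\|a\|}{2}\le\frac{k}{\ell+1}+\frac{(\ell+1)\|a\|^2}{16}.$$
So the series is at most $(\ell+2)\exp\{(\ell+1)\|a\|^2/16\}$. By (3) and conditional independence,
$$\mathbb E\psi_j(a)^2\le\frac{8(\ell+2)}{\pi}\exp\Big\{\frac{(\ell+1)^2}{8}+\frac{(\ell+1)\|a\|^2}{16}\Big\}\,\mathbb E\,e^{|x^{\rm T}Ch|+|a^{\rm T}x|/2}.$$
The last expectation is at most $K$ by A1. Since $\ell\ge1$, part 2 follows for a suitable $K_1$. ∎

### S2 Proof of Theorem 4.2

**Sampling error.** We have $M\le KL$, and $n\ge2M$ ensures that $T\ge1$. A scheme with $T$ batches uses at most
$$2M\kappa^{-T}\sum_{i\ge0}(i+1)\kappa^i=2M\gamma^8\kappa^{-T}$$
subjects. Maximality of $T$ therefore gives
$$\kappa^T\le KL/n. \tag{12}$$

Fix $h$, $\ell$, $t$ and a coordinate, and condition on the earlier batches, which determine $a_t$. By Lemma 4.1 and Chebyshev's inequality, each block mean is within $2\sigma_\ell\kappa^{t/2}$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $\exp\{-M(T+1-t)/8\}$. The numerical error is at most $1/n\le\sigma_\ell\kappa^{t/2}$.

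A union bound now shows that, with probability at least $1-\delta$,
$$\big\|\widehat\psi_t(a_t)-\Sigma(h,\ell,a_t)(Ch-a_t)\big\|_\infty\le\epsilon_t:=3\sigma_\ell\kappa^{t/2}\quad\text{for all }h,\ell,t. \tag{13}$$
We work on this event.

**Every radius is valid.** Let $D=Ch-a_T$, which has at most $2s'$ nonzero entries. With $\Sigma=\Sigma(h,\ell,a_T)$,
$$\gamma^{-1}\|D\|^2\le D^{\rm T}\Sigma D\le\|D\|\,\|\mathcal T_{2s'}\Sigma D\|\le\gamma\|D\|^2 .$$
The map $u\mapsto\|\mathcal T_{2s'}u\|$ is a norm, and it is at most $\sqrt{2s'}\|u\|_\infty$. Hence (13) gives
$$\|D\|\le\widehat r\le\gamma^2\|D\|+2\gamma\sqrt{2s'}\,\epsilon_T. \tag{14}$$
This holds whether or not $Ch$ lies in the ball of radius $\ell\sqrt\pi$.

**The correct level has a small radius.** Put $a^*=Ch$ and $\ell=\lfloor\|a^*\|/\sqrt\pi\rfloor+1\le\bar\ell$. Let $u=a_t+\widehat\psi_t(a_t)/\gamma$. Let $S$ be the support of $a^*$, so that $|S|\le Js$, and let $S'$ be the set kept by $\mathcal T_{s'}$.

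If $p>s'$, the set $S'\setminus S$ has at least $\gamma^4Js$ elements. Each entry of $u$ on that set is at least as large in absolute value as every entry on $S\setminus S'$. Thus
$$\|u_{S\setminus S'}\|\le\gamma^{-2}\|u_{S'\setminus S}\|\le\gamma^{-2}\|(u-a^*)_{S\cup S'}\|.$$
If $p\le s'$, the left side is zero. In either case,
$$\|\mathcal T_{s'}u-a^*\|\le(1+\gamma^{-2})\|(u-a^*)_{S\cup S'}\|.$$
Since $\|I-\Sigma/\gamma\|\le1-\gamma^{-2}$, (13) gives
$$\|(u-a^*)_{S\cup S'}\|\le(1-\gamma^{-2})\|a_t-a^*\|+\sqrt{2s'}\,\epsilon_t/\gamma .$$
Projection onto a ball containing $a^*$ cannot increase the error. Therefore
$$\|a_{t+1}-a^*\|\le\kappa\|a_t-a^*\|+\sqrt{2s'}\,\epsilon_t .$$
Summing this recursion, and using $\|a^*\|\le JR$ and $\sigma_\ell\ge1$, gives $\|a_T-a^*\|\le K\sqrt s\,\sigma_\ell\kappa^{T/2}$. By (12) and (14),
$$\|\widehat a_h-Ch\|\le\widehat r_h\le K\sqrt{\frac{sL}{n\pi}}\exp\Big(\frac{\|Ch\|^2}{16\pi}+K\frac{\|Ch\|}{\sqrt\pi}\Big).$$

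**Recombination.** For the weights chosen in step 3, $\widehat c_k-c_k=\sum_h\alpha_h(\widehat a_h-Ch)$. Its norm is at most $\sum_h|\alpha_h|\widehat r_h$, which is the minimum over all feasible weights. The preceding bound on $\widehat r_h$ completes the proof. ∎

### S3 Proof of Corollary 4.3

It suffices to represent $e_k$ with total weight $O(\pi^{-1/2})$, using contrasts that satisfy $\|Ch\|=O(\sqrt\pi)$. For a Gaussian outcome, use $e_k=\pi^{-1/2}(\sqrt\pi e_k)$.

For a discrete outcome under condition 1, round each coordinate of $\beta$ toward zero to a multiple of $\sqrt\pi$, and call the result $\widetilde\beta$. Then $h=e_k-\widetilde\beta$ belongs to $\mathcal H_J$ and $\|Ch\|\le(B+JR)\sqrt\pi$. Use
$$e_k=h+\sum_{i\in\mathcal G}(\widetilde\beta_i/\sqrt\pi)(\sqrt\pi e_i).$$
Under condition 2, use $e_k=\sum_{i<N}(e_{k_i}-e_{k_{i+1}})+e_{k_N}$. ∎

### S4 Proof of Theorem 4.4

We perturb the coefficients and the predictor law together, so that their effects on the observed data nearly cancel.

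**Step 1: a least favorable direction.** In experiment (7), the conditional density of $z$ given $(o,y)$ is proportional to
$$\exp\Big\{z^{\rm T}w-\frac{\|z\|^2}{2(1-\pi)}-b(W^{\rm T}z)\Big\}.$$
It depends on $(o,y)$ only through $w$. The joint law of $(z,w)$ therefore has the form $e^{z^{\rm T}w}k(z)\,dz\,Q(dw)$, where $k>0$ and $Q$ is equivalent to the law of $w$.

We claim that the functions $\mathbb E\{G(z)\mid w\}$, with $G$ bounded and continuous, are dense in $L^2(w)$. Suppose that $\phi\in L^2(w)$ is orthogonal to all of them. Then $\mathbb E\{\phi(w)\mid z\}=0$, so for almost every $z$,
$$\int|\phi(w)|e^{z^{\rm T}w}Q(dw)<\infty,\qquad\int\phi(w)e^{z^{\rm T}w}Q(dw)=0 .$$
Finiteness extends to every $z$ by convexity, and the identity then extends by continuity. Uniqueness of Laplace transforms gives $\phi=0$, which proves the claim.

We may thus approximate $\mathbb E(\omega^{\rm T}y\mid w)$ by such functions. Since $I>I_\pi(\omega)$, there is a bounded continuous $G$ with
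$$\mathbb E\big[\omega^{\rm T}y-\mathbb E\{G(z)\mid o,y\}\big]^2<I. \tag{15}$$

**Step 2: passage to binary predictors.** Let $x'$ be uniform on $\{-1,1\}^{rN}$, with mask $m'$. Put $U=I_r\otimes 1_N/\sqrt N$, so that $U^{\rm T}U=I_r$. Set $z=U^{\rm T}x'$ and $o_N=U^{\rm T}(m'\circ x')$, and draw $y$ from $f(\cdot\,;W^{\rm T}z)$.

Given $m'$, the vector $z-o_N$ is independent of the observed entries of $x'$. Denote its law by $\mu_{m'}$. Bayes' formula gives
$$\mathbb E\{G(z)\mid m',m'\circ x',y\}=\bar G(\mu_{m'},o_N,y),$$
where
$$\bar G(\mu,o,y)=\frac{\int G(o+u)\,f(y;W^{\rm T}(o+u))\,\mu(du)}{\int f(y;W^{\rm T}(o+u))\,\mu(du)} .$$
The function $\bar G$ is bounded. It is also jointly continuous, with the weak topology on $\mu$, because $f$ is bounded, continuous and positive on the outcome support.

As $N\to\infty$, the observed fraction in each block tends to $\pi$. By the central limit theorem, $(\mu_{m'},o_N,y)$ converges in distribution to $(N(0,(1-\pi)I_r),o,y)$, with $(o,y)$ as in (7). Moreover, $\sup_N\mathbb E\|y\|^4<\infty$, since $z$ is sub-Gaussian uniformly in $N$. Hence
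$$I^{(N)}:=\mathbb E\{\omega^{\rm T}y-\bar G(\mu_{m'},o_N,y)\}^2$$
converges to the left side of (15). Fix $N$ with $I^{(N)}<I$. From now on, $z$ takes finitely many values.

**Step 3: the alternatives.** Let $s_0=\max(2rN,16)$, and write $x=(x',x'')$ with $x''\in\{-1,1\}^{p-rN}$. For $t\in\mathbb R^{p-rN}$, put $\tau=t^{\rm T}x''$ and define
$$g(z)=\omega^{\rm T}\nabla b(W^{\rm T}z)-G(z),\qquad P_t(x)=2^{-p}\{1+\tau g(z)\},\qquad C_t=\begin{pmatrix}UW\\ t\,\omega^{\rm T}\end{pmatrix}.$$
The masses $P_t(x)$ sum to one. If $\|t\|_1$ is small, they lie between $1/2$ and $3/2$ times the uniform masses, so A1 holds with $K_0=2$. Also, $C_t^{\rm T}C_t=\Gamma+\|t\|^2\omega\omega^{\rm T}$, so $C_t$ has rank at most $\operatorname{rank}(\Gamma)+1$.

The complete-data likelihood ratio relative to $t=0$ is
$$\Lambda=\{1+\tau g(z)\}\exp\{\tau\omega^{\rm T}y-b(W^{\rm T}z+\tau\omega)+b(W^{\rm T}z)\}.$$
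Its derivative at $\tau=0$ is $\omega^{\rm T}y-G(z)$. For $|\tau|\le1$, Taylor's theorem gives
$$\big|\Lambda-1-\tau\{\omega^{\rm T}y-G(z)\}\big|\le\tau^2B(y),$$
where $B(y)$ is a constant multiple of $(1+|\omega^{\rm T}y|)^2e^{|\omega^{\rm T}y|}$. Under $t=0$, this function is square integrable, and its norm does not depend on $(s,p,n)$.

Let $Q_t$ be the law of one observed subject. Then $dQ_t/dQ_0$ is the conditional expectation of $\Lambda$ given the observed data, under $t=0$. Under $t=0$, the pair $(x'',m'')$ is independent of $(x',m',y)$. The linear term therefore has conditional expectation
$$t^{\rm T}(m''\circ x'')\,\{\omega^{\rm T}y-\bar G(\mu_{m'},o_N,y)\},$$
whose second moment is $\pi\|t\|^2I^{(N)}$. Since $\mathbb E\tau^4\le3\|t\|^4$,
$$\chi^2(Q_t,Q_0)^{1/2}\le\|t\|\,(\pi I^{(N)})^{1/2}+\sqrt3\,\|t\|^2\{\mathbb EB(y)^2\}^{1/2}.$$
Hence there is $\tau_0>0$, independent of $(s,p,n)$, such that $\|t\|_1\le\tau_0$ implies A1, the bound $\|C_t^{\rm T}C_t-\Gamma\|\le\pi$, and
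$$\mathrm{KL}(Q_t,Q_0)\le\chi^2(Q_t,Q_0)\le\pi I\|t\|^2. \tag{16}$$

**Step 4: Fano's inequality.** We use Lemma 4.10 of Massart (2007). If $p_1\ge4s_1$, it provides a set $\mathcal V\subset\{0,1\}^{p_1}$ of vectors with $s_1$ ones, at pairwise Hamming distance greater than $s_1/2$, with $\log|\mathcal V|\ge0.233\,s_1\log(p_1/s_1)$.

Take $p_1=p-rN\ge p/2$ and $s_1=\lfloor s/2\rfloor$. Under (8), $p_1/s_1\ge\sqrt p$, so
$$\log|\mathcal V|\ge(s_1\log p)/10\ge4\log2 .$$
Let $t$ range over $\eta\mathcal V$, where $\eta^2=\log p/(40n\pi I)$. With $n_0=1/(\pi I\tau_0^2)$, we have $\|t\|_1\le\tau_0$. Each column of $C_t$ has at most $rN+s_1\le s$ nonzero entries. All of these models therefore belong to $\mathcal F(\Gamma)$.

By (16), $n\,\mathrm{KL}(Q_t,Q_0)\le\frac14\log|\mathcal V|$. Fano's inequality shows that any rule for identifying $t$ has average error probability at least $1/2$. In a column with $|\omega_k|=1$, distinct alternatives are at squared distance greater than $\eta^2s_1/2$. An estimate with squared error at most $\eta^2s_1/8$ would thus identify $t$. Since $s_1\ge s/3$,
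$$\mathcal R\ge\frac{\eta^2s_1}{8}\ge\frac{s\log p}{1000\,n\pi I}.\qquad∎$$

### S5 Proof of Theorem 4.5

Write $\lambda=\lambda(\Gamma)$.

**Upper bounds.** On $\mathcal F(\Gamma)$, A2 holds with $R^2=\|\Gamma\|+1$, and $\|Ch\|\le\|Wh\|+\sqrt\pi\|h\|$ for every $h$. Take $\delta=1/4$ and $s_0\ge8q/\pi$, so that $L\le2\log p$. Take $n_0$ large enough for Theorem 4.2 to apply.

By (2), there are linearly independent $h_1,\ldots,h_q\in\mathcal H$ with $\|Wh_i\|^2\le\lambda^2+\epsilon/2$. Choose an integer $J\ge\max(q,\max_i\|h_i\|_1)$. Round the Gaussian coordinates of each $h_i$ toward zero to multiples of $\sqrt\pi$, which gives $\widetilde h_i=h_i+O(\sqrt\pi)$. For small $\pi$, these vectors belong to $\mathcal H_J$ and form a basis whose inverse is bounded uniformly in $\pi$. Moreover, $\|C\widetilde h_i\|\le\|Wh_i\|+O(\sqrt\pi)$. Theorem 4.2 gives
$$\frac{n\mathcal R}{s\log p}\le\exp\Big\{\frac{\lambda^2+\epsilon/2}{8\pi}+O(\pi^{-1/2})\Big\},$$
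which proves the upper bound in part 1.

Suppose that $\operatorname{rank}(\Gamma_{\mathcal{GG}})=\operatorname{rank}(\Gamma)$. For each $k$ there is then a fixed $\beta$ supported on $\mathcal G$ with $W(e_k-\beta)=0$. Thus $\|c_k-C\beta\|\le\sqrt\pi\|e_k-\beta\|$, and Corollary 4.3 gives the upper bound in part 2.

**The polynomial lower bound.** Since $\Gamma\ne0$, we can choose $\omega=W^{\rm T}a$ with $\|\omega\|_\infty=1$. By (7), $\omega^{\rm T}y=a^{\rm T}w-a^{\rm T}o/(1-\pi)$. Hence
$$I_\pi(\omega)\le\pi\|a\|^2/(1-\pi)^2 .$$
For $\pi\le1/2$, Theorem 4.4 with $I=5\pi\|a\|^2$ gives the lower bound in part 2. This also proves the lower bound in part 1 when $\lambda=0$.

**The exponential lower bound.** Let $0<\lambda'<\lambda$. The contrasts with $\|Wh\|\le\lambda'$ do not span $\mathbb R^q$. Choose $\omega$ orthogonal to all of them, with $\|\omega\|_\infty=1$.

In experiment (7), let $(o',y')$ be a conditionally independent copy of $(o,y)$ given $w$. Then
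$$y-y'\in\mathcal H,\qquad W(y-y')=\frac{o'-o}{1-\pi},\qquad I_\pi(\omega)=\tfrac12\mathbb E\{\omega^{\rm T}(y-y')\}^2 .$$
If $\omega^{\rm T}(y-y')\ne0$, then $\|W(y-y')\|>\lambda'$. In that case one of $\|o\|$ and $\|o'\|$ exceeds $(1-\pi)\lambda'/2$. Both vectors are marginally $N(0,\pi I_r)$, so this event has probability at most
$$P_\pi:=2\,\mathbb P\Big\{\chi^2_r>\frac{(1-\pi)^2\lambda'^2}{4\pi}\Big\}=\exp\Big\{-\frac{\lambda'^2+o(1)}{8\pi}\Big\}.$$
For any integer $j\ge2$, Hölder's inequality gives
$$I_\pi(\omega)\le2\big(\mathbb E|\omega^{\rm T}y|^{2j}\big)^{1/j}P_\pi^{\,1-1/j}. \tag{17}$$
The marginal law of $y$ does not depend on $\pi$ and has finite moments of all orders. Choose $\lambda'$ and $j$ with $(1-1/j)\lambda'^2>\lambda^2-\epsilon$. Apply Theorem 4.4 with $I$ equal to twice the right side of (17). This proves the lower bound in part 1 for all sufficiently small $\pi$. Taking the largest of the values of $s_0$ and $n_0$ used above completes the proof. ∎

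**Subsets of outcomes.** Suppose that only the outcomes in $\mathcal K$ are used. The upper bound applies directly to the submatrix $C_{\mathcal K}$. For the lower bound, repeat Section S4 and the arguments above with the columns of $W$ indexed by $\mathcal K$. No step requires $W$ to have full row rank. Extend $\omega$ by zeros and form $C_t$ with the full matrix $W$. These alternatives belong to $\mathcal F(\Gamma)$ and induce the same laws for the outcomes in $\mathcal K$. The exponent is therefore $\lambda(\Gamma_{\mathcal{KK}})$.

## References

Abramowitz, M., Stegun, I. A., 1964. *Handbook of Mathematical Functions*. National Bureau of Standards.

Bunea, F., She, Y., Wegkamp, M., 2012. Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. *Annals of Statistics* 40.

Datta, A., Zou, H., 2017. CoCoLasso for high-dimensional error-in-variables regression. *Annals of Statistics* 45.

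Goel, S., Kane, D. M., Klivans, A. R., 2019. Learning Ising models with independent failures. *Conference on Learning Theory*. arXiv:1902.04728.

Huang, Y., Wang, C. Y., 2001. Consistent functional methods for logistic regression with errors in covariates. *Journal of the American Statistical Association* 96.

Jain, P., Tewari, A., Kar, P., 2014. On iterative hard thresholding methods for high-dimensional M-estimation. *Advances in Neural Information Processing Systems* 27.

Liu, L., Li, T., Caramanis, C., 2019. High dimensional robust M-estimation: arbitrary corruption and heavy tails. arXiv preprint.

Loh, P.-L., Wainwright, M. J., 2012. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Annals of Statistics* 40.

Luo, C., Liang, J., Li, G., Wang, F., Zhang, C., Dey, D. K., Chen, K., 2018. Leveraging mixed and incomplete outcomes via reduced-rank modeling. *Journal of Multivariate Analysis* 167.

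Massart, P., 2007. *Concentration Inequalities and Model Selection*. Springer.

Mishra, A., Dey, D. K., Chen, Y., Chen, K., 2020. Generalized co-sparse factor regression. arXiv:2010.08134.

Nakamura, T., 1990. Corrected score function for errors-in-variables models: methodology and application to generalized linear models. *Biometrika* 77.

Ray Choudhury, J., Verchand, K. A., Samworth, R. J., Pananjady, A., 2026. Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

Risebrow, B. M., Berrett, T. B., 2026. Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

Rosenbaum, M., Tsybakov, A. B., 2010. Sparse recovery under matrix uncertainty. *Annals of Statistics* 38.

Sohl-Dickstein, J., Battaglino, P., DeWeese, M. R., 2011. Minimum probability flow learning. *International Conference on Machine Learning*.

Stefanski, L. A., 1989. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods* 18.

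Stefanski, L. A., Carroll, R. J., 1987. Conditional scores and optimal scores for generalized linear measurement-error models. *Biometrika* 74.

Trefethen, L. N., Weideman, J. A. C., 2014. The exponentially convergent trapezoidal rule. *SIAM Review* 56.

Uematsu, Y., Fan, Y., Chen, K., Lv, J., Lin, W., 2019. SOFAR: large-scale association network learning. *IEEE Transactions on Information Theory* 65.

Verchand, K. A., Montanari, A., 2024. High-dimensional logistic regression with missing data: imputation, regularization, and universality. arXiv:2410.01093.

Vuffray, M., Misra, S., Lokhov, A., Chertkov, M., 2016. Interaction screening: efficient and sample-optimal learning of Ising models. *Advances in Neural Information Processing Systems* 29.

Wang, Y., Wang, J., Balakrishnan, S., Singh, A., 2019. Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. *Journal of Multivariate Analysis* 174. arXiv:1702.02686.
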